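# Source conditions and convergence rates for total variation regularization of binary images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what is gained by restricting total variation regularization to binary images. The setting is periodic, and the forward operator has a $C^1$ kernel and is injective on measures; it may be arbitrarily smoothing. We show that the usual source condition can then be replaced by a condition on the edge alone: the edge is $C^2$, and its mean curvature is the trace of an element in the range of the adjoint. Without any smallness, non-degeneracy or separation assumption, this gives global minimizers the $L^1$ rate $\mathcal O(\delta^{1/2})$ in the noise level $\delta$. In dimensions up to seven the condition also characterizes the nonconstant binary minimizers. Without the binary constraint, there are injective blurs for which a planar disc is recovered arbitrarily slowly. Under the classical source condition, for $C^2$ edges and smooth kernels with the range of the adjoint dense in $C^2$, the unconstrained rate is $o(\delta^{1/4})$. Planar examples show that both exponents are optimal for the standard parameter choice.

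## 1. Introduction

Total variation regularization (cf [19]) is a standard tool for inverse problems whose solutions have edges. Burger and Osher [4] proved that a source condition yields an error of the order of the noise level in a Bregman distance. They noted that their estimates survive the addition of a constraint, and they closed by proposing a study of Bregman distances on indicator functions and of the geometric information these carry. Their bounds are the same with and without the constraint. This raises a basic question: if the solution is known to be binary, does it help to impose this?

Later work on convex models has gone beyond the Bregman distance in several ways. The source condition implies Hausdorff convergence of level sets (cf [5, 15]), and a non-degenerate source condition implies smooth convergence of the edges of piecewise constant images (cf [6]). Rates in norm are known under strengthened source conditions (cf [20]), for anisotropic total variation with well separated edges (cf [14]), and for finitely smoothing operators (cf [7]). For non-convex problems, rates follow from variational inequalities that have to be verified in each case (cf [12, 13]), or from a source condition with a sufficiently small source element (cf [8]). We shall show that the binary constraint both weakens the source condition that is needed and improves the rate in norm.

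Our framework is as follows. Let $\Omega=\mathbb R^N/\mathbb Z^N$ with $N\geqslant2$, let $J(u)=|Du|(\Omega)$, and let

$$Ku=\int_\Omega k(x)u(x)\,\mathrm dx$$

take values in a real Hilbert space $\mathcal H$, so that $K^*w=\langle k(\cdot),w\rangle$. We assume throughout that

(K1) $k\in C^1(\Omega;\mathcal H)$;

(K2) $K$ is injective on finite signed measures or, equivalently, $\mathcal R(K^*)$ is dense in $C(\Omega)$.

The exact solution is $\tilde u=1_E$, where $E$ has finite perimeter and $0<|E|<1$. The exact data are $f=K\tilde u$, and the noisy data satisfy $\|g-f\|\leqslant\delta$. We consider

$$\frac\lambda2\|Ku-g\|^2+J(u)\to\min. \tag{1.1}$$

In the *binary model* the minimum is taken over

$$\mathcal C=\{u\in BV(\Omega)\mid u\in\{0,1\}\text{ a.e.}\}.$$

In the two *convex models* it is taken over $BV(\Omega)$ or over $\mathcal B=\{u\in BV(\Omega)\mid0\leqslant u\leqslant1\}$. Minimizers exist by compactness and are denoted by $u^\lambda$. For $\partial E$ of class $C^2$ and $\lambda\sim\delta^{-1}$, we obtain the following bounds on $\|u^\lambda-\tilde u\|_{L^1}$.

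| Assumption | Binary model | Convex models |
|---|---|---|
| Edge source condition (2.2) | $\mathcal O(\delta^{1/2})$ | no rate in general |
| Classical source condition (2.1) | $\mathcal O(\delta^{1/2})$ | $o(\delta^{1/4})$ |

The last entry needs the stronger assumption (K3) of section 5. The examples showing that these entries cannot be improved are two-dimensional. All results concern global minimizers, whose computation we do not discuss, and the constants depend on $E$ and $K$.

The central estimate is related to work in geometry. White [21] turned non-degenerate critical surfaces into local minimizers by penalizing finitely many integrals, and quantitative local minimality was obtained through regularity theory in [1, 16]. Our estimate is of this kind, with the fitting term as the penalty. It holds for all binary competitors and has a direct proof.

Section 2 introduces the edge source condition and proves this estimate. Section 3 contains the rates for the binary model, the converse result and the convergence of geometric features. Section 4 treats deblurring, and section 5 determines the optimal exponents.

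## 2. Source conditions and distances for binary images

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathcal H$, and $\|\cdot\|_1$ for the $L^1$ norm. For $u\in BV(\Omega)$ we put $v=u-\tilde u$ and $Du=-\nu|Du|$. Standard facts about $BV$ can be found in [3].

### 2.1. The edge source condition

The classical source condition of [4] reads

$$\exists\,\tilde w\in\mathcal H:\quad K^*\tilde w\in\partial J(\tilde u). \tag{2.1}$$

It requires $\tilde u$ to be a global minimizer of $J(u)-\int uK^*\tilde w$. We keep only the Euler–Lagrange equation on the edge.

**Definition 1.** *The image $\tilde u=1_E$ satisfies the edge source condition if, up to a null set, $E$ is an open set with $C^2$ boundary $\Gamma$ and*

$$\exists\,\tilde w\in\mathcal H:\quad K^*\tilde w=\kappa\quad\text{on }\Gamma. \tag{2.2}$$

*Here $\kappa$ is the sum of the principal curvatures $\kappa_i$, positive for a ball.*

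For a $C^2$ edge, (2.1) implies (2.2) by the first variation formula. Under either condition we set

$$d(u)=J(u)-J(\tilde u)-\langle\tilde w,Ku-f\rangle.$$

Under (2.1) this is the Bregman distance of [4]. Under (2.2) it may be negative, even arbitrarily close to $\tilde u$.

### 2.2. Bregman distances between indicator functions

Let $\Gamma=\partial E$ be of class $C^2$. Let $\sigma$ be the signed distance to $\Gamma$, negative in $E$, and put $\varrho=|\sigma|$ and $n=\nabla\sigma$. Fix $\tau_0<1/2$ so small that on $\{\varrho<3\tau_0\}$ the projection $\pi$ onto $\Gamma$ is well defined, $\sigma$ is $C^2$ and $|\sigma\Delta\sigma|\leqslant1/2$. Choose $\chi\in C_c^\infty(-2\tau_0,2\tau_0)$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $[-\tau_0,\tau_0]$, and define

$$\theta=(1-\sigma^2)\chi(\sigma),\qquad p_0=\operatorname{div}(\theta n).$$

Then $p_0\in\partial J(\tilde u)$, although $p_0$ need not belong to $\mathcal R(K^*)$. Its Bregman distance is

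$$e(u)=J(u)-J(\tilde u)-\int p_0v=\int(1-\theta\,n\cdot\nu)\,|Du|.$$

This functional is known as a relative entropy in the study of curvature flows (cf [9]). Since $1-\theta\,n\cdot\nu=1-\theta+\frac\theta2|\nu-n|^2$, it controls the position and the direction of the edges of $u$:

$$\int_\Omega\varrho^2\,|Du|+\int_{\{\varrho\leqslant\tau_0\}}|\nu-n|^2\,|Du|\leqslant Ce(u). \tag{2.3}$$

We also use the weighted error $m(u)=\int\varrho|v|\,\mathrm dx$ of [2]. For $u\in\mathcal C$ and any $s>0$ we have $\|v\|_1\leqslant|\{\varrho<s\}|+m(u)/s\leqslant Cs+m(u)/s$. Hence

$$\|v\|_1^2\leqslant Cm(u)\qquad\forall\,u\in\mathcal C. \tag{2.4}$$

The next inequality is where the binary constraint is essential.

**Proposition 1.** *Let $\Gamma$ be of class $C^2$. For each $\epsilon>0$ there is $C_\epsilon$ such that*

$$m(u)\leqslant\epsilon\,e(u)+C_\epsilon\|Ku-f\|^2\qquad\forall\,u\in\mathcal C. \tag{2.5}$$

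**Proof.** Let $\tau<\tau_0$ be small. Constants $C$ are independent of $\tau$, while $C_\tau$ may depend on it.

*Step 1: cells along the edge.* By restricting the charts of a fixed finite atlas, we find finitely many balls $D_j\subset\mathbb R^{N-1}$ of radius $\tau$ and parametrizations $\gamma_j:D_j\to\Gamma$ with two properties. The images of the $D_j$ have overlap at most $C$, and the images of the concentric balls of radius $\tau/2$ cover $\Gamma$. The maps

$$\Psi_j(y,t)=\gamma_j(y)+t\,n(\gamma_j(y)),\qquad(y,t)\in Q_j=D_j\times(-\tau,\tau),$$

are $C^1$ diffeomorphisms onto their images, with $|D\Psi_j|+|(D\Psi_j)^{-1}|\leqslant C$.

Fix $j$ and omit it from the notation. Choose $\beta\in C_c(D)$ with $0\leqslant\beta\leqslant1$ and $\beta=1$ on the smaller ball, so that $b=\int\beta\geqslant\tau^{N-1}/C$. Put $U=u\circ\Psi$ and

$$\mu(t)=\frac1b\int_D\beta(y)U(y,t)\,\mathrm dy,\qquad s=\int_{-\tau}^\tau\big(\mu(t)-1_{\{t<0\}}\big)\,\mathrm dt.$$

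Because $\int\mu=s+\tau$, we have

$$I:=\iint_{-\tau<t<t'<\tau}(1-\mu(t))\mu(t')\,\mathrm dt\,\mathrm dt'=\int_{-\tau}^\tau(t+\tau)\mu\,\mathrm dt-\frac{(s+\tau)^2}2=\int_{-\tau}^\tau t\big(\mu-1_{\{t<0\}}\big)\,\mathrm dt-\frac{s^2}2.$$

Since $(\varrho|v|)\circ\Psi=t(U-1_{\{t<0\}})$, this means

$$\int_Q\beta\,(\varrho|v|)\circ\Psi=\frac{bs^2}2+bI. \tag{2.6}$$

*Step 2: the estimate of $I$.* As $U$ is binary,

$$(1-U(y,t))\,U(y',t')=\big(U(y',t')-U(y,t)\big)^+.$$

As $Q$ is convex, slicing in the direction $\xi$ gives

$$\int_{Q\cap(Q-\xi)}\big(U(x+\xi)-U(x)\big)^+\mathrm dx\leqslant(\xi\cdot DU)^+(Q).$$

Substituting $\xi=(\xi',\xi_N)=(y'-y,t'-t)$, we obtain

$$b^2I\leqslant\int_{|\xi'|<2\tau}\int_0^{2\tau}(\xi\cdot DU)^+(Q)\,\mathrm d\xi_N\,\mathrm d\xi'.$$

For such $\xi$, the vector $\zeta=D\Psi\,\xi$ satisfies $\zeta\cdot n=\xi_N$ and $|\zeta|\leqslant C\tau$. Thus $-\zeta\cdot\nu\leqslant C\tau|\nu-n|-\xi_N$, and the change of variables formula in $BV$ yields

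$$(\xi\cdot DU)^+(Q)\leqslant C\int_{\Psi(Q)}\big(C\tau|\nu-n|-\xi_N\big)^+|Du|.$$

We integrate in $\xi$, using $\int_0^\infty(a-\xi_N)^+\mathrm d\xi_N=a^2/2$ and the lower bound on $b$. The result is

$$bI\leqslant C\tau^2\int_{\Psi(Q)}|\nu-n|^2\,|Du|. \tag{2.7}$$

*Step 3: images close to $\tilde u$.* Let $G=\{v\neq0\}\cap\{\varrho>\tau\}$. The set $\{\varrho>\tau\}$ has finitely many components. Each is a Lipschitz domain on which $\tilde u$ is constant. If $\|v\|_1$ is less than half the measure of each component, the relative isoperimetric inequality and (2.3) give

$$|G|\leqslant C_\tau\|v\|_1^{1/N}|Du|(\{\varrho>\tau\})\leqslant C_\tau\|v\|_1^{1/N}e(u).$$

In the $j$th cell, a change of variables shows that $bs=\int_{\{\varrho<\tau\}}\psi_jv$ for some $\psi_j\in C(\Omega)$ independent of $u$. Therefore $bs^2\leqslant C_\tau(\int_\Omega\psi_jv)^2+C_\tau|G|$. Summing (2.6) and (2.7) over the cells and adding the contribution of $G$, we find

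$$m(u)\leqslant\big(C\tau^2+C_\tau\|v\|_1^{1/N}\big)e(u)+C_\tau\sum_j\Big(\int_\Omega\psi_jv\Big)^2. \tag{2.8}$$

Fix $\tau$, and then $a>0$, so that for $\|v\|_1\leqslant a$ this estimate holds and the factor of $e(u)$ is at most $\epsilon/2$.

We now approximate the finitely many $\psi_j$ from the range of the adjoint, as is done for $\ell^1$ regularization in [10]. By (K2), for every $\epsilon'>0$ there are $w_j\in\mathcal H$ with

$$\Big|\int\psi_jv\Big|\leqslant\epsilon'\|v\|_1+\|w_j\|\,\|Kv\|.$$

If $\epsilon'$ is small, (2.4) bounds the last term in (2.8) by $m(u)/2+C_\epsilon\|Kv\|^2$. This proves (2.5) for $\|v\|_1\leqslant a$.

*Step 4: the remaining images.* If $\epsilon\,e(u)\geqslant\max\varrho$, then (2.5) is trivial. The $u\in\mathcal C$ with $\epsilon\,e(u)\leqslant\max\varrho$ and $\|v\|_1\geqslant a$ form a compact subset of $L^1(\Omega)$. On this set $\|Kv\|$ is bounded away from zero by (K2), so (2.5) holds after increasing $C_\epsilon$. □

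We measure the total error by

$$\mathcal E(u)=\|u-\tilde u\|_1^2+e(u).$$

**Theorem 1** (stability)**.** *Let the edge source condition (2.2) hold. Then there are $c,\lambda_0>0$ such that*

$$c\,\mathcal E(u)\leqslant d(u)+\frac{\lambda_0}2\|Ku-f\|^2\qquad\forall\,u\in\mathcal C. \tag{2.9}$$

**Proof.** Near $\Gamma$ we have $p_0=-2\sigma+(1-\sigma^2)\Delta\sigma$ and $\Delta\sigma=\sum_i\kappa_i/(1+\sigma\kappa_i)$, with $\kappa_i$ evaluated at $\pi(x)$. By (K1) and (2.2), it follows that $|p_0-K^*\tilde w|\leqslant C_1\varrho$ on $\Omega$. Hence

$$d(u)=e(u)+\int(p_0-K^*\tilde w)v\geqslant e(u)-C_1m(u).$$

Proposition 1 provides $\lambda_0$ with $(C_1+1)m(u)\leqslant\frac12e(u)+\frac{\lambda_0}2\|Kv\|^2$. The right-hand side of (2.9) is therefore at least $\frac12e(u)+m(u)$, and (2.4) completes the proof. □

In [4], condition (2.1) is identified with the existence of a saddle point of the Lagrangian. Theorem 1 shows that (2.2) gives a saddle point on $\mathcal C$ of the *augmented* Lagrangian (cf [18]). Since $\|Kv\|\leqslant\max\|k\|$ on $\mathcal C$, it also gives

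$$c\,\mathcal E(u)\leqslant J(u)-J(\tilde u)+\lambda_1\|Ku-f\|,\qquad\lambda_1=\|\tilde w\|+\frac{\lambda_0}2\max\|k\|. \tag{2.10}$$

## 3. Convergence rates for the binary model

In this section all minimization is over $\mathcal C$. Exact data correspond to $\delta=0$.

**Theorem 2** (exact and noisy data)**.** *Let (2.2) hold and let $\lambda\geqslant2\lambda_0$. Each minimizer $u^\lambda$ of (1.1) satisfies*

$$c\,\mathcal E(u^\lambda)\leqslant\frac{(\|\tilde w\|+\lambda\delta)^2}\lambda,\qquad\|Ku^\lambda-f\|\leqslant4\Big(\delta+\frac{\|\tilde w\|}\lambda\Big). \tag{3.1}$$

*For $\lambda\sim\delta^{-1}$ we obtain*

$$\|u^\lambda-\tilde u\|_1=\mathcal O(\delta^{1/2}),\qquad e(u^\lambda)+|J(u^\lambda)-J(\tilde u)|=\mathcal O(\delta).$$

**Proof.** Put $r=\|Ku^\lambda-f\|$. Comparing $u^\lambda$ with $\tilde u$ and expanding the square, we find

$$d(u^\lambda)+\frac\lambda2r^2\leqslant\langle\lambda(g-f)-\tilde w,Ku^\lambda-f\rangle\leqslant(\|\tilde w\|+\lambda\delta)r. \tag{3.2}$$

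By theorem 1 the left-hand side is at least $c\,\mathcal E(u^\lambda)+\lambda r^2/4$, which gives (3.1). Finally, (2.10) and minimality imply $-\lambda_1r\leqslant J(u^\lambda)-J(\tilde u)\leqslant\lambda\delta^2/2$. □

### 3.1. Constrained and exact penalization models

The two other models of [4] have the binary versions

$$J(u)\to\min_{u\in\mathcal C}\quad\text{subject to }\|Ku-g\|\leqslant\delta \tag{3.3}$$

and

$$\lambda\|Ku-g\|+J(u)\to\min_{u\in\mathcal C}. \tag{3.4}$$

**Theorem 3.** *Let (2.2) hold. Each minimizer $u$ of (3.3) satisfies $c\,\mathcal E(u)\leqslant2\lambda_1\delta$. If $\lambda\geqslant\lambda_1$, each minimizer $u$ of (3.4) satisfies $c\,\mathcal E(u)\leqslant2\lambda\delta$, and so equals $\tilde u$ for exact data.*

**Proof.** In the first case $J(u)\leqslant J(\tilde u)$ and $\|Kv\|\leqslant2\delta$. In the second case

$$J(u)-J(\tilde u)\leqslant\lambda\delta-\lambda\|Ku-g\|\leqslant2\lambda\delta-\lambda\|Kv\|.$$

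Both claims now follow from (2.10). □

### 3.2. Necessity of the edge source condition

A set $F$ is called a $\Lambda$-minimizer if $J(1_F)\leqslant J(1_{F'})+\Lambda|F\Delta F'|$ for all $F'$. We use two results of regularity theory.

(R1) If $N\leqslant7$, a $\Lambda$-minimizer is equivalent to an open set with $C^{1,\alpha}$ boundary for all $\alpha<1/2$ (cf [17, theorems 21.8 and 28.1]).

(R2) Let $\Lambda$-minimizers $F_j$, with $\Lambda$ fixed, converge in $L^1$ to a set with $C^2$ boundary $\Gamma$. Then for large $j$ we have $\partial F_j=\{y+\varphi_j(y)n(y)\mid y\in\Gamma\}$, and $\varphi_j\to0$ in $C^{1,\alpha}(\Gamma)$ for all $\alpha<1/2$. This holds in every dimension (cf [1, theorem 4.2]).

The next result contains the binary counterpart of [4, proposition 1].

**Theorem 4** (converse)**.** *Assume that $N\leqslant7$ or that $\partial E$ is of class $C^2$. The following are equivalent:*

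*(i) $\tilde u$ satisfies the edge source condition;*

*(ii) $\tilde u$ minimizes (1.1) over $\mathcal C$ for some $\lambda>0$ and some $g\in\mathcal H$;*

*(iii) $\tilde u$ minimizes (3.4) with $g=f$ for some $\lambda>0$;*

*(iv) for $g=f$, the minimizers of (1.1) over $\mathcal C$ satisfy $J(\tilde u)-J(u^\lambda)=\mathcal O(\lambda^{-1})$ as $\lambda\to\infty$.*

**Proof.** Under (i), theorem 1 gives (ii) with $\lambda=\lambda_0$ and $g=f+\tilde w/\lambda_0$, and theorem 2 gives (iv).

Under (ii), expanding the square shows that

$$J(\tilde u)\leqslant J(u)+\lambda\|g-f\|\,\|Kv\|+\frac\lambda2\|Kv\|^2\qquad\forall\,u\in\mathcal C.$$

As $\|Kv\|$ is bounded on $\mathcal C$, this gives (iii).

Under (iv) there is $A>0$ such that, for all $\lambda>0$ and $u\in\mathcal C$,

$$J(\tilde u)\leqslant J(u^\lambda)+\frac A\lambda\leqslant J(u)+\frac\lambda2\|Kv\|^2+\frac A\lambda.$$

Taking the infimum over $\lambda$ gives (iii) with parameter $\sqrt{2A}$.

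Finally, assume (iii). Then $E$ is a $\Lambda$-minimizer with $\Lambda=\lambda\max\|k\|$, so $\Gamma=\partial E$ is $C^{1,\alpha}$ by (R1) or by hypothesis. Compare $E$ with $(\mathrm{id}+tX)(E)$ for a smooth vector field $X$, and let $t\to0$ from both sides. We obtain

$$\Big|\int_\Gamma\operatorname{div}_\Gamma X\,\mathrm dS\Big|\leqslant\lambda\Big\|\int_\Gamma(X\cdot n)\,k\,\mathrm dS\Big\|.$$

By the Hahn–Banach and Riesz theorems there is $\tilde w\in\mathcal H$ with

$$\int_\Gamma\operatorname{div}_\Gamma X\,\mathrm dS=\int_\Gamma(X\cdot n)K^*\tilde w\,\mathrm dS\qquad\text{for all }X.$$

Thus $\Gamma$ has weak mean curvature $K^*\tilde w\in C^1(\Omega)$. Elliptic regularity (cf [11]) shows that $\Gamma$ is $C^2$, and (2.2) holds. □

For exact data, compactness and (K2) imply $u^\lambda\to\tilde u$ in $L^1$ without any source condition. By theorem 4, the images satisfying (2.2) are therefore $L^1$-dense in $\mathcal C$ when $N\leqslant7$.

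### 3.3. Convergence of geometric features

For smooth kernels the topology of the edge is recovered exactly at small noise. Its position, normal and curvatures converge uniformly, with every exponent below $1/2$.

**Theorem 5.** *Let $k\in C^\infty(\Omega;\mathcal H)$, let (2.2) hold and let $\lambda\sim\delta^{-1}$. For small $\delta$, the edge of each minimizer $u^\lambda$ of (1.1) is a smooth graph $\{y+\varphi(y)n(y)\mid y\in\Gamma\}$, and*

$$\|\varphi\|_{H^1(\Gamma)}=\mathcal O(\delta^{1/2}),\qquad\|\varphi\|_{C^l(\Gamma)}=\mathcal O(\delta^\alpha)\quad\text{for all }l\in\mathbb N,\ \alpha<\tfrac12.$$

**Proof.** By (3.1), $w^\lambda=\lambda(g-Ku^\lambda)$ is bounded. Let $u\in\mathcal C$ and $h=\|K(u-u^\lambda)\|$. If $h\leqslant\delta$, minimality gives

$$J(u^\lambda)\leqslant J(u)+\|w^\lambda\|h+\frac\lambda2h^2\leqslant J(u)+Ch.$$

If $h>\delta$, then (2.10) and (3.1) give

$$J(u^\lambda)\leqslant J(\tilde u)+C\delta\leqslant J(u)+\lambda_1\|Ku-f\|+C\delta\leqslant J(u)+Ch.$$

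Hence the sets $\{u^\lambda=1\}$ are $\Lambda$-minimizers with $\Lambda$ independent of $\delta$ and $g$. By theorem 2 and (R2), their edges are graphs with $\varphi\to0$ in $C^{1,1/4}(\Gamma)$.

On such a graph $\varrho=|\varphi|$ and $|\nabla_\Gamma\varphi|\leqslant C|\nu-n|$. So (2.3) and theorem 2 give the $H^1$ estimate. The first variation of (1.1) shows that the graph has mean curvature $K^*w^\lambda$, which is bounded in every $C^l(\Omega)$. Schauder estimates (cf [11]) show that $\Gamma$ is smooth and that $\varphi$ is bounded in every $C^l(\Gamma)$. Interpolation with the $H^1$ estimate proves the last assertion. □

## 4. Application to deblurring

Let $\mathcal H=L^2(\Omega)$ and $Ku=\phi*u$, where $\phi$ is smooth and none of its Fourier coefficients vanishes. Then (K1) and (K2) hold, and $\mathcal R(K^*)$ contains the constants. Consequently, *every finite union of balls of equal radius with disjoint closures satisfies (2.2)*. Theorems 2, 3 and 5 apply to it, however strong the blur and however close the balls.

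We now show that the convex models behave differently on these images. For the rest of this section $N=2$, and $E$ consists of $M\geqslant1$ discs of radius $R<1/2$ with disjoint closures.

**Lemma 1.** *Let $p:\Omega\to\mathbb R$ extend to an entire function on $\mathbb C^2$ with $|p(x+\mathrm iy)|\leqslant C\mathrm e^{|y|^2/(4t)}$, where $8\pi tM>1$. If $\mu\geqslant0$ and*

$$\mu\big(J(u)-J(\tilde u)\big)\geqslant\int p\,(u-\tilde u)\qquad\forall\,u\in\mathcal C, \tag{4.1}$$

*then $\mu=0$ and $p=0$.*

**Proof.** By the first variation formula, $q=p-\mu/R$ vanishes on $\Gamma$. Let $(a_j,b_j)$ be the centres of the discs. By periodicity and analytic continuation in the angle, $q$ vanishes on the complex circles

$$(\zeta_1-a_j)^2+(\zeta_2-b_j-l)^2=R^2,\qquad l\in\mathbb Z.$$

Fix a real $x_2$ with $2x_2\notin b_i+b_j+\mathbb Z$ for all $i,j$. The 1-periodic entire function $q(\cdot,x_2)$ has the zeros

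$$a_j\pm\mathrm i\sqrt{(x_2-b_j-l)^2-R^2},\qquad|x_2-b_j-l|>R,$$

and these are distinct modulo 1. Hence the number $Z(s)$ of its zeros modulo 1 in $\{|\operatorname{Im}\zeta|\leqslant s\}$ is at least $4Ms-C$.

Suppose $q(\cdot,x_2)\not\equiv0$, and put $V(s)=\int_0^1\log|q(x_1+\mathrm is,x_2)|\,\mathrm dx_1$. Jensen's formula for annuli, in the variable $\mathrm e^{2\pi\mathrm i\zeta}$, gives

$$V(S)+V(-S)-2V(0)=2\pi\int_0^SZ(s)\,\mathrm ds\geqslant4\pi MS^2-CS.$$

The left-hand side is at most $S^2/(2t)+C$. For large $S$ this contradicts $8\pi tM>1$.

Only countably many $x_2$ were excluded, so $p\equiv\mu/R$. Now (4.1) with $u=0$ reads $-2\pi MR\mu\geqslant-\pi MR\mu$. Hence $\mu=0$ and $p=0$. □

**Theorem 6** (Gaussian blur)**.** *Let $K=\mathrm e^{t\Delta}$ and $8\pi tM>1$. Then $\tilde u$ satisfies (2.2) but not (2.1). It does not minimize either convex model for any $\lambda$ and $g$.*

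**Proof.** The formula for the heat kernel on $\mathbb R^2$ shows that every $p=K^*w$ is entire, with

$$|p(x+\mathrm iy)|\leqslant\mathrm e^{|y|^2/(4t)}\,(\mathrm e^{t\Delta}|w|)(x)\leqslant C\mathrm e^{|y|^2/(4t)}.$$

Condition (2.1) would give (4.1) with $\mu=1$. So would minimality in a convex model, by the first-order optimality condition with $p=\lambda K^*(g-f)$. Both contradict lemma 1. □

For other blurs the convex models have no rate, even for a single disc.

**Theorem 7** (arbitrarily slow convergence)**.** *Let $\omega$ be a positive function with $\omega(\delta)\to0$ as $\delta\to0$. There are a smooth $\phi$ with positive Fourier coefficients, numbers $\delta_j\to0$ and data $g_j$ with $\|g_j-f\|\leqslant\delta_j$ such that, for every $\lambda>0$, the minimizers of both convex models satisfy*

$$\|u^\lambda-\tilde u\|_1\geqslant\omega(\delta_j).$$

**Proof.** For $j\geqslant0$ let $\Pi_j$ be the orthogonal projection onto the real trigonometric polynomials with frequencies $|\xi|_\infty\leqslant j$. We claim that there is $u_j\in\mathcal B$ with

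$$\Pi_ju_j=\Pi_j\tilde u,\qquad\gamma_j:=J(\tilde u)-J(u_j)>0.$$

Otherwise the finite-dimensional convex set

$$\{(\Pi_j(u-\tilde u),s)\mid u\in\mathcal B,\ s\geqslant J(u)-J(\tilde u)\}$$

is disjoint from $\{0\}\times(-\infty,0)$. A separating hyperplane gives a trigonometric polynomial $p$ and $\mu\geqslant0$, not both zero, that satisfy (4.1). This contradicts lemma 1, since $p$ obeys the growth bound for every $t$.

Choose a decreasing sequence $0<\delta_j\leqslant\mathrm e^{-j}$ with $\omega(\delta_j)\leqslant\gamma_j/\|p_0\|_\infty$. Define $\hat\phi(0)=1$ and $\hat\phi(\xi)=\delta_j$ for $|\xi|_\infty=j+1$. Then $g_j=Ku_j$ satisfies $\|g_j-f\|\leqslant\delta_j$. Comparison with $u_j$ gives $J(u^\lambda)\leqslant J(u_j)$ for every $\lambda$. Since $p_0\in\partial J(\tilde u)$, we conclude that

$$\gamma_j\leqslant J(\tilde u)-J(u^\lambda)\leqslant\|p_0\|_\infty\|u^\lambda-\tilde u\|_1.\qquad\square$$

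## 5. Optimal exponents under the classical source condition

It remains to compare the models when (2.1) does hold. In this section we strengthen (K1) and (K2) to

(K3) $k\in C^\infty(\Omega;\mathcal H)$, and $\mathcal R(K^*)$ is dense in $C^2(\Omega)$.

All the convolution operators of section 4 satisfy (K3).

### 5.1. The rate of the convex models

**Theorem 8.** *Let (K3) and (2.1) hold, let $\partial E$ be of class $C^2$ and let $\lambda\sim\delta^{-1}$. Then the minimizers of both convex models satisfy*

$$\|u^\lambda-\tilde u\|_1=o(\delta^{1/4}).$$

**Proof.** Put $p=K^*\tilde w$. As $p=\kappa$ on $\Gamma$, the edge is smooth. By homogeneity of $J$, we have $d(u)=J(u)-\int pu\geqslant0$ on all of $BV(\Omega)$. Write $u=u^\lambda$, $d=d(u)$ and $e=e(u)$. Inequality (3.2) holds for the convex models too, and gives $d+\|Kv\|=\mathcal O(\delta)$. Since $J(u)$ is bounded and $K1\neq0$, the functions $u$ are bounded in $BV(\Omega)$.

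*Step 1: weighted estimates.* For each component of $\{\varrho>\tau_0\}$ choose a smooth $\psi_i$ supported in it with integral one, and let $S=\sum_i|\int\psi_iv|$. Poincaré's inequality gives

$$\int_{\{\varrho>\tau_0\}}|v|\leqslant C|Du|(\{\varrho>\tau_0\})+CS.$$

For $l=0,1$, the field $W=\chi(\sigma)\sigma\varrho^ln$ satisfies $\operatorname{div}W\geqslant\varrho^l/2$ on $\{\varrho\leqslant\tau_0\}$. Integration by parts gives $\int|v|\operatorname{div}W\leqslant\int\varrho^{l+1}|Du|$. Combining these facts with (2.3) and the Cauchy–Schwarz inequality, we get

$$\int\varrho|v|\leqslant C(e+S),\qquad\|v\|_1\leqslant C(\sqrt e+S). \tag{5.1}$$

*Step 2: inner variations.* For $\varphi\in C^\infty(\Gamma)$ put $\bar\varphi=\chi(\sigma)\,\varphi\circ\pi$, $X=\bar\varphi n$ and $\Phi_t=\mathrm{id}+tX$. Suppose $\|\varphi\|_{C^3}\leqslant1$. On a fixed interval around zero, the function

$$h(t)=d(u\circ\Phi_t^{-1})=\int|\operatorname{cof}(D\Phi_t)\nu|\,|Du|-\int u\,(p\circ\Phi_t)\det D\Phi_t$$

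is nonnegative and has $|h''|\leqslant C$. Since $h(0)=d$ is bounded, Taylor's formula implies $|h'(0)|\leqslant C\sqrt d$, where

$$h'(0)=\int(\operatorname{div}X-\nu\cdot DX\,\nu-pX\cdot\nu)\,|Du|.$$

Let $Y=\bar\varphi(\Delta\sigma-p)n-\nabla\bar\varphi$. On $\{\varrho\leqslant\tau_0\}$ we have $n\cdot\nabla\bar\varphi=0$ and $D^2\sigma\,n=0$, so the integrand minus $Y\cdot\nu$ equals

$$(1-n\cdot\nu)(\bar\varphi\Delta\sigma+\nu\cdot\nabla\bar\varphi)-\bar\varphi\,(\nu-n)\cdot D^2\sigma\,(\nu-n)=\mathcal O(|\nu-n|^2).$$

Elsewhere this difference is bounded. Moreover, $\int Y\cdot\nu\,|Du|=\int u\operatorname{div}Y$, and $\int\tilde u\operatorname{div}Y=0$ because $Y\cdot n=0$ on $\Gamma$. By (2.3) and linearity in $\varphi$,

$$\Big|\int v\operatorname{div}Y\Big|\leqslant C\|\varphi\|_{C^3}(\sqrt d+e). \tag{5.2}$$

*Step 3: a weak norm.* Let $\|v\|_*$ be the supremum of $\int\psi v$ over smooth $\psi$ with $\|\psi\|_{C^2}\leqslant1$. On $\Gamma$ we have

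$$\operatorname{div}Y=L\varphi:=-\Delta_\Gamma\varphi+\partial_n(\Delta\sigma-p)\,\varphi.$$

The operator $L$ is elliptic and self-adjoint, so its kernel has a finite smooth basis $(\varphi_i)$. By the Fredholm alternative and Schauder estimates, each such $\psi$ can be written on $\Gamma$ as

$$\psi=L\varphi+\sum_ic_i\varphi_i,\qquad\|\varphi\|_{C^3}+\sum_i|c_i|\leqslant C.$$

It follows that $|\psi-\operatorname{div}Y-\sum_ic_i\bar\varphi_i|\leqslant C\varrho$ on $\Omega$. From (5.1), (5.2) and $e=d+\int(p-p_0)v$ we obtain

$$\|v\|_*\leqslant C\Big(\sqrt d+\Big|\int(p-p_0)v\Big|+S+\sum_i\Big|\int\bar\varphi_iv\Big|\Big). \tag{5.3}$$

By (K3), for each fixed smooth $\psi$ and each $\epsilon>0$,

$$\Big|\int\psi v\Big|\leqslant\epsilon\|v\|_*+C_\epsilon\|Kv\|. \tag{5.4}$$

Applying this to the finitely many integrals in (5.3) gives $\|v\|_*=\mathcal O(\sqrt\delta)$, and so $S=\mathcal O(\sqrt\delta)$. Applying it once more to $p-p_0$ gives $e\leqslant C\epsilon\sqrt\delta+C_\epsilon\delta$ for every $\epsilon>0$. Thus $e=o(\sqrt\delta)$, and (5.1) proves the theorem. □

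### 5.2. Sharpness

A convex model can split an edge into two edges of half the height, displaced by $\pm s$. This causes an $L^1$ error of order $s$, while smooth measurements change only by order $s^2$. The following construction shows that this really halves the exponent.

**Theorem 9.** *Let $N=2$, let $E$ be a disc of radius $1/8$, and let $\omega$ be as in theorem 7. Put $\alpha=1/2$ for the binary model and $\alpha=1/4$ for the convex models. In each case there are an operator satisfying (K3) and (2.1), and numbers $\delta_j\to0$, with the following property. For every $\lambda\geqslant3/\delta_j$ there are data with $\|g-f\|\leqslant\delta_j$ for which the minimizer of (1.1) is unique and*

$$\|u^\lambda-\tilde u\|_1\geqslant\omega(\delta_j)\,\delta_j^\alpha.$$

**Proof.** *Step 1: the competitors.* Let $R=1/8$, let $(r,\vartheta)$ be polar coordinates about the centre of $E$, and let $m_j$ be the $j$th prime. We shall choose a decreasing sequence $0<a_j\leqslant\mathrm e^{-m_j}$. Put $s_j=0$ for the binary model and $s_j=(a_j\mathrm e^{-m_j})^{1/2}$ for the convex models. Define

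$$\rho_j=R(1+a_j\cos m_j\vartheta),\qquad u_j=\tfrac12\,1_{\{r<(1+s_j)\rho_j\}}+\tfrac12\,1_{\{r<(1-s_j)\rho_j\}},\qquad v_j=u_j-\tilde u.$$

The $v_j$ are supported in $\{R/2<r<2R\}$. Integration in $r$ shows that, for every continuous $2\pi$-periodic $h$,

$$\int\frac{h(\vartheta)}r\,v_j\,\mathrm dx=Ra_j\int_0^{2\pi}h(\vartheta)\cos m_j\vartheta\,\mathrm d\vartheta. \tag{5.5}$$

Taking $h=\cos m_j\vartheta$ gives $\|v_j\|_1\geqslant ca_j$. Measuring the set $\{u_j=1/2\}$ gives $\|v_j\|_1\geqslant cs_j$.

*Step 2: subgradients.* Fix $\eta\in C_c^\infty(R/4,3R)$ with $0\leqslant\eta\leqslant1$ and $\eta=1$ on $[R/2,2R]$. Let $z_j$ be the outer unit normal field of the homothetic curves $r=t\rho_j(\vartheta)$, $t>0$, and let $z_0$ be the radial unit field. The smooth functions $q_j=\operatorname{div}(\eta(r)z_j)$ satisfy $q_0\in\partial J(\tilde u)$ and $q_j\in\partial J(u_j)$.

Where $\eta=1$ we have $q_j=h_j(\vartheta)/r$, with $h_0=1$ and $h_j$ of period $2\pi/m_j$. Smooth dependence on $a_j$ gives $\|q_j-q_0\|_{C^j}\leqslant C_ja_j$, where $C_j$ does not depend on $a_j$. Since the $m_j$ are distinct primes, (5.5) yields

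$$\int q_lv_j=0\quad(l\geqslant0,\ l\neq j),\qquad\Big|\int(q_j-q_0)v_j\Big|\leqslant C_ja_j^2. \tag{5.6}$$

Put $\delta_j=2(C_j+1)a_j^2$. By step 1, $\|v_j\|_1\geqslant c_j\delta_j^\alpha$ with $c_j>0$ independent of $a_j$. We now fix the $a_j$ so small that $C_ja_j\leqslant2^{-j}$ and $\omega(\delta_j)\leqslant c_j$.

*Step 3: a dense family of measurements.* By (5.5), the functions $\xi_l=\eta(r)\cos(m_l\vartheta)/(\pi Rr)$ satisfy $\int\xi_jv_j=a_j$ and $\int\xi_lv_j=0$ for $l\neq j$. For smooth $\phi$, Taylor expansion in $r$ gives

$$t_j(\phi):=\frac1{a_j}\int\phi\,v_j=R^2\int_0^{2\pi}\phi(R,\vartheta)\cos m_j\vartheta\,\mathrm d\vartheta+\mathcal O\Big(a_j+\frac{s_j^2}{a_j}\Big).$$

This decays faster than every power of $m_j$, so $\sum_jt_j(\phi)\xi_j$ converges in $C^\infty(\Omega)$.

Let $(\phi_i)$ list the real Fourier basis of $\Omega$, with each element repeated infinitely often, and put

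$$\psi_i=\phi_i-\sum_{j\geqslant i}t_j(\phi_i)\xi_j.$$

Then $\int\psi_iv_j=0$ for $i\leqslant j$. Each Fourier basis function is the $C^\infty$ limit of a subsequence of $(\psi_i)$, so the span of the $\psi_i$ is dense in $C^2(\Omega)$.

*Step 4: the operator.* Choose $b_i>0$ with $b_i\|\psi_i\|_{C^i}\leqslant2^{-i}a_i^2$, and set

$$\mathcal H=\mathbb R\oplus\ell^2\oplus\ell^2,\qquad k=\big(q_0,\ (q_j-q_0)_{j\geqslant1},\ (b_i\psi_i)_{i\geqslant1}\big).$$

Then (K3) holds, and (2.1) holds with $\tilde w=(1,0,0)$. By (5.6) and step 3,

$$\|Kv_j\|\leqslant(C_j+1)a_j^2=\delta_j/2.$$

Let $w_j=(1,\mathbf e_j,0)$, where $\mathbf e_j$ is the $j$th unit vector, and put $g=Ku_j+w_j/\lambda$. For $\lambda\geqslant3/\delta_j$ we have

$$\|g-f\|\leqslant\frac{\delta_j}2+\frac{\sqrt2}\lambda\leqslant\delta_j,\qquad\lambda K^*(g-Ku_j)=q_j\in\partial J(u_j).$$

Hence $u_j$ minimizes (1.1) over $BV(\Omega)$, and it is the only minimizer because $K$ is injective. It lies in $\mathcal B$, and in $\mathcal C$ when $s_j=0$. So $u^\lambda=u_j$ in the model under consideration, and step 2 gives the lower bound. □

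Multiplying $K$ by a constant replaces the number 3 by any positive number. Thus, for $\lambda\sim\delta^{-1}$, the exponents in theorems 2 and 8 cannot be increased within these classes of operators.
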